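# The gradient method with Gaussian noise and local minima of tame $C^{1,1}$ functions: the sharp exponent

Claude

*Autonomous unpublished manuscript*

*Abstract.* The gradient method with isotropic Gaussian errors in the gradient is studied for $C^{1,1}$ functions of $n$ variables that are semialgebraic, analytic or, more generally, tame. Nothing is assumed about their saddle points. For a coercive function and a small constant step $\gamma$, a given neighbourhood of the local minima is reached with high probability in $O(\gamma^{-(n+3)/2})$ iterations, and this exponent is the best possible. For steps of order $k^{-\alpha}$, $0<\alpha\le1$, that are constant on dyadic blocks, the critical value of $\alpha$ is $2/(n+3)$. Below it, almost surely all accumulation points of a bounded run are local minima. Above it, the method may converge with positive probability to a point that violates the second order necessary condition of Liu and Křížek.

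*Keywords:* $C^{1,1}$ functions, second order conditions, stochastic gradient method, degenerate saddle points, o-minimal structures

*MSC 2020:* 90C30, 90C26, 62L20

## 1. Introduction

Second order conditions exclude many stationary points from being minima. For a numerical method two questions remain: does it end at a point that satisfies them, and can it stop at a point that satisfies them without being a minimum? Both arise naturally for $C^{1,1}$ functions, i.e., functions with a locally Lipschitz gradient, which appear whenever a constraint $g\le0$ is replaced by the penalty $(g^+)^2$.

We study both questions for the iteration

$$x_{k+1}=x_k-\gamma_k(\nabla f(x_k)+\xi_k),\qquad k=0,1,\dots,\tag{1.1}$$

in the Euclidean space $E_n$. The steps $\gamma_k>0$ are deterministic, and the $\xi_k$ are independent standard normal vectors. Any other positive variance is reduced to this one by scaling $f$ and $\gamma_k$.

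Liu and Křížek [14] work with the set $\partial_*^2f(\overline x)(d,d)$ of cluster values, as $t\to0^+$, of

$$2t^{-2}\big(f(\overline x+td)-f(\overline x)-t\nabla f(\overline x)d\big).\tag{1.2}$$

By [14, Theorem 3.1], every local minimum of a $C^{1,1}$ function satisfies

$$\nabla f(\overline x)=0,\qquad F\ge0\quad\forall d\in E_n\quad\forall F\in\partial_*^2f(\overline x)(d,d).\tag{1.3}$$

This strengthens the condition of Hiriart-Urruty, Strodiot and Nguyen [8], which asks, for each $d$, for one matrix $A$ of the generalized Hessian with $(Ad,d)\ge0$.

For sufficiently smooth $f$, noisy gradient methods are known to avoid points where the Hessian has a negative eigenvalue (see [5, 15–17]). They then find local minima if every other stationary point is of this kind. A nonsmooth analogue holds for generic linear perturbations of definable weakly convex functions [1], whereas attraction by a non-minimizer of a nonsmooth semialgebraic function is exhibited in [13]. Approximate versions of the generalized Hessian condition are computed in [7], and degenerate saddles in one variable are studied in [11]. The hitting time bounds of [18] involve an isoperimetric constant that must be estimated separately. Annealing [6] reaches global minima, but needs logarithmically slow cooling.

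Our results concern all tame $C^{1,1}$ functions (see Section 2), and require neither nondegeneracy nor a generic perturbation. For coercive $f$ and a small constant step $\gamma$, the method comes close to a local minimum with high probability in $O(\gamma^{-(n+3)/2})$ iterations (Theorem 3.6). The exponent is optimal in this class (Corollary 4.4). For the steps

$$\gamma_k=a\,2^{-\alpha j}\quad\text{for } 2^j\le k+1<2^{j+1},\qquad a>0,\tag{1.4}$$

with $0<\alpha<2/(n+3)$, bounded runs almost surely accumulate only at local minima (Corollary 4.2). For $2/(n+3)<\alpha\le1$, even (1.3) may fail at the limit. This happens for the following function.

**Example 1.1.** For $x=(t,z)\in E_1\times E_{n-1}$ and integers $b,p\ge4$, set

$$f(t,z)=(t^+)^p-(t^-)^2+(t^-)^4+\big((\|z\|-(t^+)^b)^+\big)^2,$$

where $t^\pm=\max(\pm t,0)$. If $n=1$, the last term is absent. The function $f$ is semialgebraic, coercive and $C^{1,1}$. Its only stationary points are the global minimum $(-1/\sqrt2,0)$ and the origin.

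The generalized Hessian at the origin contains the zero matrix, so the condition of [8] holds there. However, $\partial_*^2f(0)(d,d)=\{-2\}$ for $d=(-1,0)$, so (1.3) fails. If $2/(n+3)<\alpha\le1$, then for suitable $b,p$ the iterates converge to the origin with positive probability (Theorem 4.3).

The exponent has a simple origin. A valley confines the iterates to a channel of width $\sqrt\gamma$. A walk with steps of length $\gamma$ needs about $\gamma^{-2}\gamma^{-(n-1)/2}$ steps to leave a flat region through such a channel (cf. the narrow escape problem [9]).

The main difficulty in the upper bound is that the chain (1.1) is in general not reversible, and its deviation from the Langevin diffusion accumulates over such long times. We control this in Lemma 3.4, by combining the truncation method of Boccardo and Gallouët [2] with a bound on the number of slowly varying functions that follows from tameness. We also use the path method familiar from annealing [10].

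## 2. The sublevel sets of tame $C^{1,1}$ functions

Fix an o-minimal structure on the real field [4]. The reader may replace "definable" by "semialgebraic" throughout. We call $f$ *tame* if its restriction to every ball is definable. For a suitable structure this includes all semialgebraic and all real analytic functions. Sums, products and positive parts of tame functions are tame. We write $|A|$ for Lebesgue measure, and $c,C$ for positive constants that may change from line to line.

We need three known facts. For the first two see [4]. The third is the L-regular decomposition with parameters [12, Section 1].

**(F1)** A definable set has finitely many connected components. A definable $C^1$ function has finitely many critical values.

**(F2)** The functions of a definable family of functions of one variable are piecewise continuous and monotone, with a uniformly bounded number of pieces.

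**(F3)** Let $\{A_\lambda\}$ be a definable family of subsets of a fixed ball. There are a constant $C$ and finitely many definable families $\{A^i_\lambda\}$ of *cells* that partition each $A_\lambda$ and have the following properties. Any two points of a cell are joined in it by a curve of length at most $C$. Each cell either has measure zero or, in orthogonal coordinates depending only on $i$, has the form

$$\{(x',t)\mid x'\in A',\ \varphi_1(x')<t<\varphi_2(x')\},\tag{2.1}$$

where $A'$ is open and $\varphi_1<\varphi_2$ are $C^1$ functions with gradients bounded by $C$.

It is convenient to work under the following normalization:

**(N)** $f$ is definable, $f(x)\to\infty$ as $\|x\|\to\infty$, and $\nabla f$ is bounded and Lipschitz continuous with constant $L$.

Every tame $C^{1,1}$ function can be changed outside a given ball centred at $0$ so that (N) holds. Take $\chi f+(1-\chi)(A+\|x\|)$, where $\chi$ is a semialgebraic $C^2$ cut-off function equal to $1$ on the ball. If $f>A$ outside the ball, the same is true of the new function.

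For coercive tame $f$, a *minimal set* is a component $M$ of some sublevel set $\{f\le h\}$ on which $f\equiv h$. Let $\mathcal M$ be the union of all minimal sets. By (F1), $f>h$ at all points sufficiently close to $M$ but outside $M$. Hence *every point of $\mathcal M$ is a local minimum*. Under (N) there are finitely many minimal sets, and they are compact and disjoint.

**Lemma 2.1.** *Let (N) hold and let $H\in E_1$. Every $x$ with $f(x)\le H$ is joined to $\mathcal M$ by a curve in $\{f\le f(x)\}$ of length at most $C=C(f,H)$.*

*Proof.* Let $Z$ be the component of $\{f\le f(x)\}$ containing $x$. Any component of $\{f\le\min_Zf\}$ that meets $Z$ is a minimal set contained in $Z$. By (F3), $Z$ is a connected union of boundedly many closures of cells. By the Arzelà–Ascoli theorem, any two points of such a closure are joined in it by a curve of bounded length. □

**Lemma 2.2.** *Let $\{A_\lambda\}$ be a definable family of subsets of a fixed ball in $E_n$. There is $C$ such that, for all $\lambda$ and all integers $\ell\ge1$, the set $A_\lambda$ contains at most $C\ell^n$ disjoint open sets $Q$ that cover it up to measure $C2^{-\ell}$ and satisfy*

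$$\int_Q(v-v_Q)^2\,dx\le C\int_Q\|\nabla v\|^2\,dx.\tag{2.2}$$

*Here $v\in C^1(Q)$ is any bounded function with bounded gradient, and $v_Q$ is its mean.*

*Proof.* For $n=1$ take the open cells, which are intervals. For $n>1$ it suffices to treat the cells (2.1). Discard the part where $\varphi_2-\varphi_1\le2^{-\ell}$. Divide the rest of the base into at most $C\ell$ sets

$$\{x'\in A'\mid r<\varphi_2(x')-\varphi_1(x')\le2r\},$$

where $r$ is a power of $2$. These belong to a definable family with parameters $(\lambda,r)$, so induction provides pieces $Q'$ for them. Let $Q$ be the part of the cell above $Q'$. The total measure lost is at most $C2^{-\ell}(1+\sum r)\le C2^{-\ell}$.

The Poincaré inequality passes from $Q'$ to $Q'\times(0,1)$. The bijection

$$(x',t)\mapsto\big(x',\varphi_1(x')+t(\varphi_2-\varphi_1)(x')\big)$$

of this product onto $Q$ has a bounded derivative and a Jacobian between $r$ and $2r$. A change of variables gives (2.2). □

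## 3. The time needed to reach a local minimum

Up to and including Theorem 3.5 we assume (N). All assertions are for sufficiently small steps. The constants do not depend on the steps or on the starting point.

Put $g=\nabla f(x_k)$. Then

$$f(x_{k+1})-f(x_k)\le-\gamma_k\|g\|^2-\gamma_k(g,\xi_k)+L\gamma_k^2(\|g\|^2+\|\xi_k\|^2).\tag{3.1}$$

For $L\gamma_k\le1/10$, Gaussian integration gives

$$\mathbb E\big[e^{(f(x_{k+1})-f(x_k))/\gamma_k}\mid x_k\big]\le\exp\big(C\gamma_k-\tfrac14\|g\|^2\big).\tag{3.2}$$

We say that an *upcrossing* of $[A,B]$ starts at time $i$ if $f(x_i)\le A$ and the subsequent values reach $[B,\infty)$ before returning to $(-\infty,A]$.

**Lemma 3.1.** *Let the steps be nonincreasing.*

(a) *If $[A,B]$ contains no critical value, an upcrossing starts at time $i$ with probability at most $2e^{-(B-A)/\gamma_i}$.*

(b) *For every small $\delta>0$ there are open neighbourhoods $W_M$ of the minimal sets $M$, with $f\ge f(M)$ on $W_M$, and events $Z_i$ with $\mathbb P(Z_i)\le e^{-c/\gamma_i}$, such that the following holds. If $x_k\in W_M$, $K\ge k$, and no $Z_i$ with $k\le i<K$ occurs, then $\operatorname{dist}(x_K,M)<\delta$.*

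*Proof.* (a) By (3.2) and Jensen's inequality, $e^{f(x_k)/\gamma_i}$, $k>i$, is a supermartingale as long as $A<f(x_k)<B$. The first step multiplies its expectation by at most $2$. Optional stopping gives the claim.

(b) Choose $f(M)<A_M<B_M$ so that $[A_M,B_M]$ contains no critical value and $f\ge B_M$ wherever $\delta\le\operatorname{dist}(x,M)\le2\delta$. Put

$$W_M=\{x\mid\operatorname{dist}(x,M)<\delta,\ f(x)<A_M\}.$$

Let $Z_i$ be the event that $\|x_{i+1}-x_i\|\ge\delta$ or that an upcrossing of some $[A_M,B_M]$ starts at time $i$. To get from $W_M$ to distance $\delta$ from $M$, one of these must happen. The probability bound follows from (a) and the Gaussian tail. □

From now on in this section $\gamma_k=\gamma$. Set

$$G(x)=x-\gamma\nabla f(x),\qquad N=\lceil1/\gamma\rceil,$$

and let $B(x,\rho)$ be the ball with centre $G^N(x)$ and radius $\rho\sqrt\gamma$.

**Lemma 3.2.** *For all $x,z\in E_n$,*

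$$f(G^N(x)+z)\le f(x)+C\|z\|^2.\tag{3.3}$$

*For every $\varepsilon>0$ there are $\rho,\eta>0$ such that*

$$\mathbb P\big(x_N\in B(x_0,\rho)\setminus A\big)\ge1-\varepsilon\quad\text{whenever } |A|\le\eta\gamma^{n/2}.\tag{3.4}$$

*Proof.* We have $f(G(x))\le f(x)-\frac\gamma2\|\nabla f(x)\|^2$ and $\|\nabla f(G(x))\|\le(1+L\gamma)\|\nabla f(x)\|$. Hence

$$f(G^N(x))\le f(x)-c\|\nabla f(G^N(x))\|^2,$$

and Taylor's inequality gives (3.3).

By induction on the number of steps, $\mathbb E\|x_N-G^N(x_0)\|^2\le C\gamma$. Thus Chebyshev's inequality provides $\rho$ with $\mathbb P(x_N\notin B(x_0,\rho))\le\varepsilon/2$.

Let $e_k=\exp(\frac2n\operatorname{Ent}x_k)$, where Ent is differential entropy, and put $e_0=0$. The entropy power inequality [3] states that $\exp(\frac2n\operatorname{Ent})$ is superadditive on sums of independent vectors. Since $G$ is bi-Lipschitz with Jacobian at least $(1-L\gamma)^n$, we obtain

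$$e_{k+1}\ge(1-L\gamma)^2e_k+c\gamma^2.$$

Therefore $e_N\ge c\gamma$. Together with the second moment bound, this shows that the relative entropy of $x_N$ with respect to the normal law $\nu$ with mean $G^N(x_0)$ and covariance $\gamma I$ is at most $C$. Consequently,

$$\mathbb P(x_N\in A)\le\frac{C+\log2}{\log(1/\nu(A))}.$$

As $\nu(A)\le\gamma^{-n/2}|A|$, this is at most $\varepsilon/2$ for small $\eta$. □

Fix $H\in E_1$ and an open set $W\supset\mathcal M$. The following estimates are uniform in the level $h\le H+1$. Put

$$\ell=\lceil\log^2\gamma\rceil,\qquad D=\{h-\gamma<f\le h+\gamma\ell\},\qquad \mu(x)=\exp\Big(-\frac{2(f(x)-h)}\gamma+\frac{\|\nabla f(x)\|^2}2\Big).$$

Note that $2^{-\ell}$ decreases faster than every power of $\gamma$. We regard $\mu$ also as a measure, so that $\mu(D)\le C$, and write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$.

Let $P(x,y)$ be the transition density of (1.1), and let $Pv(x)=\int P(x,y)v(y)\,dy$. Define

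$$q(x,y)=\mu(x)P(x,y),\qquad S(x,y)=\frac{q(x,y)+q(y,x)}2,\qquad\theta(x,y)=\log\frac{q(x,y)}{q(y,x)},$$

$$\mathcal E(v)=\iint S(x,y)(v(x)-v(y))^2\,dx\,dy.$$

Then $|q-S|=S|\tanh(\theta/2)|\le S|\theta|$. Since $\nabla f$ is bounded,

$$c\,\mu(x)\gamma^{-n}\mathbf 1_{\{\|z\|\le\gamma\}}\le S(x,x+z)\le C\mu(x)\gamma^{-n}e^{-\|z\|/\gamma}.\tag{3.5}$$

Let $\tilde v$ be the convolution of $v$ with a standard mollifier of radius $\gamma$. The lower bound in (3.5) and the Cauchy–Schwarz inequality give

$$\|v-\tilde v\|_\mu^2+\gamma^2\|\nabla\tilde v\|_\mu^2\le C\mathcal E(v).\tag{3.6}$$

For $\|d\|=1$, $r>0$ and $\varphi(t)=f(x+td)$, direct calculation gives

$$\gamma\,\theta(x,x+rd)=2(\varphi(r)-\varphi(0))-r(\varphi'(0)+\varphi'(r))=\int_0^r(r-2t)\varphi''(t)\,dt.$$

Thus the irreversibility $\theta$ is $r^2/(2\gamma)$ times the difference of the quotients (1.2) taken from the two ends of the segment.

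Since $|\varphi''|\le L$, (F2) shows that the total variation of $\varphi''$ is bounded uniformly over all lines. The kernel $r-2t$ has mean zero, so the last integral is at most $r^2$ times the variation of $\varphi''$ on $[0,r]$. It follows that

$$|\theta(x,x+rd)|\le\frac{Lr^2}\gamma,\qquad\int_{-\infty}^\infty\theta\big(x+td,x+(t+r)d\big)^2\,dt\le\frac{Cr^5}{\gamma^2}.\tag{3.7}$$

**Lemma 3.3.** *Let $v$ be a bounded Borel function vanishing outside $D$.*

(a) *There are $m\le C\ell^{n+1}$ linear functionals, independent of $v$, such that $\|v\|_\mu^2\le C_1\gamma^{-2}\mathcal E(v)$ whenever they all vanish at $v$.*

(b) *We have*

$$\iint S\,\theta^2\,v(x)^2\,dx\,dy\le C\gamma^{5/2}\big(\|v\|_\mu^2+\gamma^{-2}\mathcal E(v)\big).$$

(c) *Fix $\rho>0$. If $v=0$ on $W$ and $f(x)\le h$, then $\int_{B(x,\rho)}v^2\,dy\le C_\rho\gamma^{-3/2}\mathcal E(v)$.*

*Proof.* (a) The support of $\tilde v$ is covered by the bands

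$$\{h+j\gamma\le f<h+(j+1)\gamma\},\qquad |j|\le2\ell.$$

On each band $\mu$ is constant up to a bounded factor. Apply Lemma 2.2 to the bands, and take as functionals the means of $\tilde v$ over the resulting pieces. The uncovered set has measure at most $C\ell2^{-\ell}$, and $\mu\tilde v^2\le C\gamma^{-n}\|v\|_\mu^2$ everywhere. If the means vanish, (2.2) and (3.6) yield

$$\|v\|_\mu^2\le C\gamma^{-2}\mathcal E(v)+C\gamma^{-n}\ell2^{-\ell}\|v\|_\mu^2.$$

The last term can be absorbed on the left.

(b) Write $\mathcal N=\|v\|_\mu^2+\gamma^{-2}\mathcal E(v)$. By (3.5)–(3.7), the contribution of $v-\tilde v$ is at most $C\gamma^2\mathcal E(v)$.

Put $\psi=\tilde v\,e^{-(f-h)/\gamma}$. Integration by parts gives

$$\int\|\nabla\tilde v\|^2e^{-2(f-h)/\gamma}=\int\|\nabla\psi\|^2+\int\psi^2\big(\gamma^{-2}\|\nabla f\|^2-\gamma^{-1}\Delta f\big).$$

Since $|\Delta f|\le nL$ and $\int\psi^2\le C\mathcal N$, we get $\int\|\nabla\psi\|^2\le C\gamma^{-1}\mathcal N$. On every line, $\sup\psi^2$ is at most the integral of $2|\psi|\,\|\nabla\psi\|$ along that line. Integrating (3.7) over the lines parallel to $z$, we obtain

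$$\int\theta(x,x+z)^2\psi(x)^2\,dx\le C\|z\|^5\gamma^{-2}\int|\psi|\,\|\nabla\psi\|\le C\|z\|^5\gamma^{-5/2}\mathcal N.$$

Now integrate in $z$, using (3.5).

(c) Apply $G^N$ to the curve of Lemma 2.1. This map has a bounded Lipschitz constant and fixes $\mathcal M$, so we obtain a curve of bounded length from $G^N(x)$ to $\mathcal M$. On it choose points $z_0=G^N(x),z_1,\dots,z_K$, with $z_K\in\mathcal M$ and $\|z_{j+1}-z_j\|\le\sqrt\gamma$, taking $K$ as small as possible.

Then $K\le C\gamma^{-1/2}$, and nonconsecutive points are more than $\sqrt\gamma$ apart. Hence the balls $B_j$ with centres $z_j$ and radius $(\rho+1)\sqrt\gamma$ have bounded overlap. By (3.3), $\mu\ge c_\rho$ on them. Since $\tilde v=0$ on $B_K$, successive translations give

$$\|\tilde v\|_{L^2(B(x,\rho))}\le\sqrt\gamma\sum_{j<K}\|\nabla\tilde v\|_{L^2(B_j)}\le C_\rho\sqrt{\gamma K}\,\|\nabla\tilde v\|_\mu.$$

The claim follows from (3.6). □

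The next estimate would be immediate for a reversible chain. We show that it survives the irreversibility of (1.1).

**Lemma 3.4.** *Let $w$ be a Borel function with $0\le w\le U$ that vanishes outside $D$. Put*

$$\Gamma=\int_{\{w>0\}}(w-Pw)^+\,d\mu.$$

*Then $\mathcal E(\min(w,t))\le Ct\,(\Gamma+2^{-\ell}U)$ for all $t>0$.*

*Proof.* We may assume $U=1$. Define the flux across the level $t\ge0$ by

$$\Phi(t)=\iint_{w(y)\le t<w(x)}S(x,y)(w(x)-w(y))\,dx\,dy,\qquad\Phi^*=\sup_t\Phi(t)<\infty.$$

For a Lipschitz function $\chi$, the Cauchy–Schwarz inequality on the interval between $w(y)$ and $w(x)$ gives

$$\mathcal E(\chi(w))\le2\Phi^*\int_0^\infty\chi'(t)^2\,dt.\tag{3.8}$$

It therefore suffices to prove $\Phi^*\le C(\Gamma+2^{-\ell})$.

Integrate $w-Pw$ over $\{w>t\}$ with respect to $\mu$, and write $q=S+(q-S)$. In the symmetric part, the pairs with both values above $t$ cancel. Hence

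$$\Phi^*\le\Gamma+X,\qquad X=\iint_{w(x)>0}S\,|\theta|\,|w(x)-w(y)|\,dx\,dy.\tag{3.9}$$

To estimate $X$ we partition the range of $w$. For a dyadic interval $I=(j\sigma,(j+1)\sigma]\subset(0,1]$, put

$$\chi_I(t)=\big(1-\operatorname{dist}(t,I)/\sigma\big)^+.$$

If $j\ge1$, then $\chi_I(w)$ vanishes outside $D$. Call $I$ *light* if $j\ge1$ and

$$\|\chi_I(w)\|_\mu^2\le4C_1\gamma^{-2}\Phi^*/\sigma,$$

and *heavy* otherwise.

There are at most $3m+1$ heavy intervals of each length. Indeed, consider those with $j\ge1$ in one residue class modulo $3$. Their functions $\chi_I$ are positive on disjoint sets. By (3.8), every nontrivial combination $v=\sum a_I\chi_I(w)$ satisfies

$$C_1\gamma^{-2}\mathcal E(v)\le4C_1\gamma^{-2}\Phi^*\sigma^{-1}\sum a_I^2<\|v\|_\mu^2.$$

By Lemma 3.3(a), the class has at most $m$ members.

Starting from $(0,1]$, repeatedly bisect every heavy interval longer than $2^{-\ell}$. We obtain a partition into at most $C\ell^{n+2}$ intervals, each of which is light or has length $2^{-\ell}$.

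By (3.5) and (3.7), the pairs with $\|x-y\|>\gamma^{3/4}$ or $|w(x)-w(y)|\le2^{-\ell}$ contribute at most $C2^{-\ell}$ to $X$. For the remaining pairs $|\theta|\le L\gamma^{1/2}$. Among these, consider the pairs for which $w(x)$ lies in a given interval $I$ of the partition, of length $\sigma$.

If $|w(x)-w(y)|>\sigma$, the pair or its reverse is counted in the flux across an end point of $I$. Such pairs contribute at most $2L\gamma^{1/2}\Phi^*$.

If $|w(x)-w(y)|\le\sigma$, then $\sigma>2^{-\ell}$, so $I$ is light. Lemma 3.3(b) and (3.8) give

$$\iint_{w(x)\in I}S\,\theta^2\le C\gamma^{1/2}\Phi^*/\sigma.$$

The integral of $S\,(w(x)-w(y))^2$ over these pairs is at most $6\sigma\Phi^*$, by (3.8) applied to truncation to the concentric interval of length $3\sigma$. By the Cauchy–Schwarz inequality, they contribute at most $C\gamma^{1/4}\Phi^*$.

Altogether,

$$X\le C\ell^{n+2}\gamma^{1/4}\Phi^*+C2^{-\ell}.$$

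For small $\gamma$ the coefficient of $\Phi^*$ is below $1/2$, and (3.9) completes the proof. □

**Theorem 3.5.** *Let (N) hold, let $W\supset\mathcal M$ be open and let $H\in E_1$. For the iteration (1.1) with constant step $\gamma$, let $\tau$ be the first $k\ge0$ with $x_k\in W$ or $f(x_k)\ge H$. Then, for all starting points and all sufficiently small $\gamma$,*

$$\mathbb E\,\tau\le C\gamma^{-(n+3)/2}.$$

*Proof.* Put $u(x)=\mathbb E[\tau\mid x_0=x]$ and $U=\sup u$. Each step leaves the bounded set $\{f<H\}$ with probability at least some positive number depending on $\gamma$, so $U<\infty$. We may assume $U>0$. We have $u\le1+Pu$ everywhere. Define

$$h_i=\min f+i\gamma,\qquad U_i=\sup\{u(x)\mid f(x)\le h_i\},\qquad d_i=U_i-U_{i-1}.$$

Global minima belong to $\mathcal M$, so $U_0=0$. If $J\le C/\gamma$ is the first index with $h_J\ge H$, then $U=d_1+\dots+d_J$ and $d_i=0$ for $i>J$.

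Fix $1\le i\le J$ and use the preceding notation with $h=h_i$. Let $V_i=\mu(D)$. Summing a geometric series under the integral over $\{f\le H+2\}$, we find

$$V_1+\dots+V_J\le C.\tag{3.10}$$

Let $w=(u-U_{i-1})^+$ on $D$ and $w=0$ elsewhere. Then $u-U_{i-1}\le w$ on $\{f\le h+\gamma\ell\}$. Where $w(x)>0$, we therefore get from (3.2)

$$w(x)-Pw(x)\le1+U\,\mathbb P\big(f(x_1)>h+\gamma\ell\mid x_0=x\big)\le1+CUe^{(f(x)-h)/\gamma-\ell}.$$

Thus $\Gamma\le V_i+C2^{-\ell}U$ in Lemma 3.4.

Now let $f(x_0)\le h_i$. By (3.2),

$$\mathbb P\big(f(x_N)>h_{i+j-1}\big)\le C_2e^{-j},\qquad j\ge0.\tag{3.11}$$

Choose $\varepsilon>0$ so small that $\sum_{j\ge0}\min(\varepsilon,C_2e^{-j})\le1/2$, and take $\rho,\eta$ from Lemma 3.2. These numbers do not depend on $\gamma$, $i$ or $x_0$. Lemma 3.3(c), applied to $\min(w,t)/t$, and Lemma 3.4 give

$$|B(x_0,\rho)\cap\{w\ge t\}|\le C\gamma^{-3/2}(V_i+2^{-\ell}U)/t.$$

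For a suitable constant $C_3$, this is at most $\eta\gamma^{n/2}$ when

$$t=t_i=C_3\gamma^{-(n+3)/2}(V_i+2^{-\ell}U).$$

By (3.3), $f\le h+\gamma\ell$ on $B(x_0,\rho)$. Hence (3.4) shows that $u(x_N)\le U_{i-1}+t_i$ outside an event of probability at most $\varepsilon$. On that event we use

$$u(x_N)\le U_{i-1}+\sum_{j\ge0}d_{i+j}\mathbf 1_{\{f(x_N)>h_{i+j-1}\}}.$$

Since $u(x_0)\le N+\mathbb E\,u(x_N)$, taking the supremum over $x_0$ and using (3.11) gives

$$d_i\le N+t_i+\sum_{j\ge0}\min(\varepsilon,C_2e^{-j})\,d_{i+j}.$$

Sum over $i$ and apply (3.10):

$$U\le C\gamma^{-2}+C\gamma^{-(n+3)/2}\big(1+\gamma^{-1}2^{-\ell}U\big)+\tfrac12U.$$

For small $\gamma$ the terms containing $U$ are absorbed on the left. The claim follows because $(n+3)/2\ge2$. □

**Theorem 3.6.** *Let $f\in C^{1,1}(E_n)$ be tame and coercive. For every $\delta>0$ and every bounded set of starting points there are $c,\gamma_*>0$ such that the iterates (1.1) with constant step $\gamma\le\gamma_*$ satisfy*

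$$\mathbb P\big(\operatorname{dist}(x_k,\mathcal M)\ge\delta\big)\le2\exp\big(-ck\gamma^{(n+3)/2}\big)+ke^{-c/\gamma}\qquad\forall k.\tag{3.12}$$

*Proof.* Let $A$ exceed the supremum of $f$ over the starting points. Change $f$ outside a large ball so that (N) holds and $\{f\le A\}$ is unchanged. Choose an interval $[H_0,H]$ without critical values, lying strictly between that supremum and $A$.

Decrease $\delta$ if necessary and take $W=\bigcup W_M$ from Lemma 3.1. Theorem 3.5, Markov's inequality and the Markov property bound $\mathbb P(\tau>k)$ by the first term in (3.12).

By Lemma 3.1, outside an event of probability at most $ke^{-c/\gamma}$ we have $f(x_i)<H$ for all $i\le k$, and no $Z_i$ with $i<k$ occurs. In that case the original and the modified iterates coincide up to time $k$. If also $\tau\le k$, then $x_\tau\in W_M$ for some $M$ with $f(M)<H$, and $\operatorname{dist}(x_k,M)<\delta$. This $M$ is a minimal set of the original function. □

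## 4. The critical exponent for decreasing steps

First we give a sufficient condition for convergence to local minima.

**Theorem 4.1.** *Let $f\in C^{1,1}(E_n)$ be tame. Let the steps be nonincreasing, with $\gamma_k\log k\to0$. Suppose there are integers $k_j\to\infty$ and $N_j$ such that*

$$N_j\gamma_{k_j}^{(n+3)/2}\to\infty,\qquad\sum_{0\le i<N_j}\big(1-\gamma_{k_j+i}/\gamma_{k_j}\big)^2\to0.\tag{4.1}$$

*Then, almost surely on the event that the sequence (1.1) is bounded, $f(x_k)$ converges and every accumulation point of $\{x_k\}$ is a local minimum of $f$.*

*Proof.* It suffices to consider, for each integer $r$, the event that $\|x_k\|\le r$ for all $k$. Change $f$ outside the ball of radius $r+1$ so that (N) holds, and let $H>\max_{\|x\|\le r}f$. For small $\delta$ take $W=\bigcup W_M$ from Lemma 3.1.

By Theorem 3.5 and (4.1), the iteration with constant step $\gamma_{k_j}$ meets $W\cup\{f\ge H\}$ within $N_j$ steps with probability tending to $1$, uniformly in its starting point.

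Since $\nabla f$ is bounded, the relative entropy of the one-step laws for nearby steps $\gamma'$ and $\gamma$ is at most $C(1-\gamma'/\gamma)^2$. By (4.1), the chain rule and Pinsker's inequality, the laws of the true and of the constant-step iteration on $[k_j,k_j+N_j]$, from the same point, differ by $o(1)$ in total variation.

Hence $W\cup\{f\ge H\}$ is almost surely visited at arbitrarily late times. On the event under consideration, these are visits to $W$. Since $\sum e^{-c/\gamma_i}<\infty$, only finitely many $Z_i$ occur, so the iterates eventually stay within $\delta$ of one minimal set. Letting $\delta\to0$ along a sequence, we obtain $\operatorname{dist}(x_k,M)\to0$ for some $M$. The accumulation points lie in the ball of radius $r$, near which $f$ was not changed. □

**Corollary 4.2.** *For tame $f\in C^{1,1}(E_n)$, the conclusion of Theorem 4.1 holds for the steps (1.4) with $0<\alpha<2/(n+3)$, and for $\gamma_k=a(k+1)^{-\alpha}$ with $0<\alpha<4/(3n+9)$. In particular, almost surely all accumulation points of a bounded run satisfy (1.3).*

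*Proof.* In the first case take $k_j=2^j-1$ and $N_j=2^j$. In the second take $k_j=j$ and $N_j=\lceil j^\beta\rceil$, where $\alpha(n+3)/2<\beta<2/3$. □

These results apply to the penalty function $f+\lambda\sum(g_j^+)^2+\lambda\sum h_i^2$, $\lambda>0$, of every nonlinear program with tame $C^{1,1}$ data.

Next we show that $2/(n+3)$ cannot be increased, even if only (1.3) is required of the limit.

**Theorem 4.3.** *Let $2/(n+3)<\alpha\le1$. There are $b,p$ such that the function of Example 1.1 has the following property. For every starting point and every nonincreasing sequence of steps with $ck^{-\alpha}\le\gamma_k\le Ck^{-\alpha}$, $k\ge1$, the iterates (1.1) converge to $0$ with positive probability.*

*Proof.* Put

$$\beta=\frac\alpha{2b+2},\qquad s=\begin{cases}(b-1)(n-1)-2,&n\ge2,\\1,&n=1.\end{cases}$$

For $n\ge2$ we have $s\beta\to\alpha(n-1)/2>(1-2\alpha)^+$ as $b\to\infty$. For $n=1$ we have $\alpha>1/2$, and we take $b$ so large that $2\alpha-3\beta>1$. In either case we can fix $b$, and then $p>s+2$, such that

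$$s\beta>(s+2)/p+(1-2\alpha)^+.\tag{4.2}$$

Choose a small $A>0$ and a closed ball contained in $\{t>0,\ f<A\}$. For $k_0\ge1$, the vector $x_{k_0}$ has an everywhere positive density. It therefore suffices to start in this ball at a large time $k_0$. Write $x_k=(t_k,z_k)$, and let $\tau$ be the first $k\ge k_0$ with

$$t_k<k^{-\beta}\quad\text{or}\quad f(x_k)\ge2A.$$

We may assume (N), after changing $f$ far away where $f>1$. There are no critical values in $(0,1]$. By Lemma 3.1(a), the probability of stopping for the second reason tends to $0$ as $k_0\to\infty$.

To treat the first reason, condition on the event that $\|\xi_k\|\le\log k$ for all $k\ge k_0$, whose probability tends to $1$. The $\xi_k$ remain independent and rotation invariant. Their third moments are bounded, and their covariances are $\sigma_k^2I$ with $1/2\le\sigma_k\le1$.

For $t>0$ put $w=t^b$ and $\kappa=(2b-1)/(2b-2)>1$, and define

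$$R=t^2+(b-1)\Big(\|z\|^2-\big((\|z\|-\kappa w)^+\big)^2\Big),\qquad\Psi=R^{-s/2}.$$

On $0<t\le1$, $\|z\|\le1$, we have $t^2\le R\le Ct^2$ and $\|\nabla R\|\le Ct$, and $\nabla R$ is Lipschitz continuous. Moreover, $\partial_tR\ge2t$, and the derivative of $R$ with respect to $\|z\|$ is at most $(2b-1)w$. With $e=(\|z\|-w)^+$ we have

$$\nabla f=\big(pt^{p-1}-2ebw/t,\ 2ez/\|z\|\big),$$

where the second component is $0$ if $z=0$. Therefore

$$(\nabla R,\nabla f)\le Ct^p-2ew.\tag{4.3}$$

Consider a step from $x_k=(t,z)$ with $k<\tau$. Uniformly in such points, $w^2/\gamma_k\to\infty$ and the length of the step is $o(w)$ as $k\to\infty$. Taylor's formula and (4.3) give

$$\mathbb E[\Psi(x_{k+1})-\Psi(x_k)\mid x_k]\le\gamma_kt^{-s-2}(Ct^p-cew)+r_k,\tag{4.4}$$

where the expected Taylor remainder satisfies $|r_k|\le C\gamma_k^2t^{-s-2}$. There are three cases.

If $n=1$, then $|r_k|\le Ck^{-2\alpha+3\beta}$, which is summable.

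If $n\ge2$ and $\|z\|\ge\frac{1+\kappa}2w$, then $ew\ge cw^2$, and the negative term in (4.4) absorbs $r_k$.

If $n\ge2$ and $\|z\|<\frac{1+\kappa}2w$, then $R=t^2+(b-1)\|z\|^2$ throughout the range of the step, and

$$\Delta\Psi=sR^{-s/2-1}\Big((s+2)\frac{t^2+(b-1)^2\|z\|^2}R-1-(b-1)(n-1)\Big)=st^{-s-2}(-1+O(t)).$$

Here $\|\nabla f\|\le Ct$, and the third derivatives of $\Psi$ are $O(t^{-s-3})$. Hence

$$r_k=\tfrac12\gamma_k^2t^{-s-2}\big(-s\sigma_k^2+O(t)+O(\gamma_k/t)\big)\le0,$$

provided that $A$ is small and $k_0$ is large.

In all cases, for $K\ge k_0$,

$$\mathbb E\,\Psi(x_{\min(\tau,K)})\le C+C\,\mathbb E\sum_{k_0\le k<\min(\tau,K)}\gamma_kt_k^{p-s-2}.\tag{4.5}$$

The function $Y=t^2+b\|z\|^2$ satisfies $(\nabla Y,\nabla f)\ge2pt^p$ for $t>0$. Summing its expected increments, we get

$$\mathbb E\sum_{k_0\le k<\min(\tau,K)}\gamma_kt_k^p\le C\Big(1+\sum_{k\le K}\gamma_k^2\Big)\le CK^{(1-2\alpha)^+}\log K.$$

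Since $t^{p-s-2}\le K^{(s+2)/p}(t^p+1/K)$, the right-hand side of (4.5) is at most $CK^{(s+2)/p+(1-2\alpha)^+}\log K$.

If $K/2<\tau\le K$ and $t_\tau<\tau^{-\beta}$, then $t_\tau>0$ and $\Psi(x_\tau)\ge cK^{s\beta}$. By Markov's inequality and (4.2), this event has probability at most $CK^{-c}$, with constants independent of $k_0$. Summing over the powers $K\ge k_0$ of $2$ and returning to the unconditioned law, we obtain $\mathbb P(\tau=\infty)\ge1/2$ for large $k_0$.

Finally, let $0<\varepsilon<A$. By (3.1), for large $k$ the expected increment of $f$ on $\{\varepsilon<f<2A\}$ is at most $-c\gamma_k$. Since $\sum\gamma_k=\infty$ and $f$ is bounded below, the iterates almost surely do not stay in this set from some time on. By Lemma 3.1(a), there are only finitely many upcrossings of $[\varepsilon,2\varepsilon]$. Thus $f(x_k)\to0$ almost surely on $\{\tau=\infty\}$. As $t_k>0$ on this event, $x_k\to0$. □

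**Corollary 4.4.** *In no dimension can the exponent $(n+3)/2$ in Theorem 3.6 be replaced by a smaller number.*

*Proof.* Suppose that (3.12) holds with an exponent $\nu<(n+3)/2$. Use the steps (1.4) with $2/(n+3)<\alpha\le1$ and $\alpha\nu<1$, and the function of Theorem 4.3. A dyadic block that starts in the unit ball would then end near $\mathcal M=\{(-1/\sqrt2,0)\}$ with probability tending to $1$. Convergence to $0$ would have probability zero, a contradiction. □

**Remark 4.5.** The borderline value $\alpha=2/(n+3)$ is not decided here. For the steps $a(k+1)^{-\alpha}$, which change at every iteration, the range $4/(3n+9)\le\alpha\le2/(n+3)$ remains open. The constants in (3.12) depend on $f$, and the proof uses the isotropy and the Gaussian form of the noise.
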